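\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ve}{\varepsilon}
\newcommand{\hb}{\hat{\beta}}
\newcommand{\hbm}{\hat{\beta}_{\setminus\cM}}
\newcommand{\hbi}{\hat{\beta}_{\setminus i}}
\newcommand{\nbm}{\hat{\beta}^{(1)}_{\setminus\cM}}
\newcommand{\tbm}{\tilde{\beta}_{\setminus\cM}}
\newcommand{\Lm}{L_{\setminus\cM}}
\newcommand{\Li}{L_{\setminus i}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\GED}{\mathrm{GED}}

\title{Gaussian certified unlearning in high dimensions:\\ A leave-one-out approach}
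\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{pandey} showed that one Newton step followed by Gaussian noise removes $m$ observations from a regularized generalized linear model, certifiably and accurately, when the dimension $p$ is proportional to the sample size $n$. Their proof imports its main estimate from \citet{zou}: the Newton step lies within $\sqrt{m^3/n}\,\polylog(n)$ of the retrained model, for every removal set. We give a short proof of the whole result, including this estimate. We show that the Newton update and the retraining update are both close to the sum of the $m$ leave-one-out updates. Randomness is used only for single deletions. The passage to arbitrary removal sets is deterministic and rests on strong convexity and one Taylor inequality. The argument treats sub-Gaussian features directly and certifies every $m\le n$. It also extends the range of vanishing generalization error divergence from $m\ll n^{1/4}$ to $m\ll n^{1/3}$, up to logarithmic factors.
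\end{abstract}

\section{Introduction and theoretical contributions}

\textbf{Overview:} A user who withdraws data from a trained model may ask that its influence on the model be erased as well. Retraining after every request is expensive. Certified unlearning replaces it by a cheap update, with enough noise to hide the difference between the two.

\textbf{Algorithms in theory:} \citet{guo} and \citet{sekhari} analyzed updates based on a Newton step, with bounds suited to $p\ll n$. \citet{zou} treated the regime $p\sim n$ with Laplace noise and at least two steps. \citet{pandey} introduced Gaussian certifiability, modeled on the privacy notion of \citet{dong}, and proved that one step then suffices. This is the result we reprove. Later work considers sequential requests, either with new Newton steps after each deletion in a given order \citep{shang} or in fixed dimension \citep{kuang}.

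\textbf{The existing proof:} The difficulty is to bound the error of the Newton step simultaneously over roughly $n^m$ removal sets. \citet{pandey} quote this bound from \citet[Theorem 3.4 of the arXiv version]{zou}, where it is derived for Gaussian features through a sequence of failure events and concentration lemmas. They extend it to sub-Gaussian features by inspecting that derivation. Their accuracy bound then uses four further events and a union bound over removal sets. We know of no other proof.

\textbf{Theoretical contributions of this paper:} Our proof, given in full in Appendix~\ref{sec:proofs}, has three parts. Let $\Delta_i$ be the change in the fitted parameter when observation $i$ alone is deleted.

\textbf{Removing one data point:} Up to logarithms, $\Delta_i$ has length at most $1$, but it moves each coordinate and each \emph{other} fitted value by at most $n^{-1/2}$ (Lemma~\ref{lem:one}).

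\textbf{Removing multiple data points:} Different deletions therefore barely interact. The sum of the $\Delta_i$ over a removal set nearly solves the linear equation of the Newton step, and it nearly solves the nonlinear equation of retraining. By strong convexity it is close to both solutions (Lemma~\ref{lem:many}). We need no union bound over removal sets. We also need no control of the Hessian or the training predictions of a model retrained without two or more points.

\textbf{Performance:} Certifiability now follows from the Neyman--Pearson lemma, as in \citet{pandey}. Accuracy follows from the Cauchy--Schwarz inequality, which saves a factor $\sqrt m$ over their bound.

\textbf{Comparison with previous works:} Our treatment of one deletion follows the leave-one-out method of \citet{elkaroui} and \citet{rad}. Judging a candidate by its gradient residual is also central to \citet{guo}. Sums of exact leave-one-out effects appear as a diagnostic in \citet{kuschnig} and \citet{huang}. Closest to our second part, \citet{rif} compare a sum of leave-one-out Newton steps with the batch Newton step, under an assumed incoherence between samples. \citet{rh} obtain sharp rates for these approximations in Gaussian logistic regression with $m,p\ll\sqrt n$. What we add is that, for $p\sim n$, a single estimate on $\Delta_i$ controls both the interaction between deletions and the Taylor remainder along their sum.

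\section{The machine unlearning problem}

\textbf{GLM data:} The dataset $\cD=\{(x_i,y_i)\}_{i=1}^n\subset\R^p\times\R$ is an i.i.d.\ sample from a generalized linear model, and $X$ is the matrix with rows $x_i^\top$. The ratio $n/p$ stays between two positive constants, and $n\ge3$. We write $\|\cdot\|$ for the Euclidean and operator norms.

\textbf{Training and retraining:} For a loss $\ell$, a regularizer $r$, a weight $\lambda=\Theta(1)$ and a removal set $\cM\subset[n]$, put
\[
\Lm(\beta)=\lambda r(\beta)+\sum_{j\notin\cM}\ell(y_j,x_j^\top\beta),
\qquad \hbm=\operatorname*{arg\,min}_{\beta\in\R^p}\Lm(\beta).
\]
We write $L,\hb$ when $\cM=\emptyset$, and $\Li,\hbi$ when $\cM=\{i\}$. An unlearning algorithm receives $\hb$, the data to be removed and derivative information at $\hb$. It returns a random vector $\tbm$.

\section{Formal definitions of certifiability and accuracy}

Both criteria are those of \citet{pandey}.

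\subsection{Gaussian certifiability}

\textbf{Trade-off functions:} For probability laws $P,Q$ and $\alpha\in[0,1]$, let $T(P,Q)(\alpha)$ be the infimum of $\EE_Q[1-\varphi]$ over tests $0\le\varphi\le1$ with $\EE_P\varphi\le\alpha$. With $\Phi$ the standard normal distribution function, the Gaussian curve is
\[
f_{G,\ve}(\alpha)=T(N(0,1),N(\ve,1))(\alpha)=\Phi\big(\Phi^{-1}(1-\alpha)-\ve\big).
\]
Conditionally on $\cD$, let $\cP_{\rm un}$ be the law of $\tbm$. Let $\cP_{\rm re}$ be the law of the output when the algorithm is given the retrained model $\hbm$, the retained objective and an empty request.

\begin{definition}[GPAR]
An algorithm satisfies $(\phi,\ve)$-Gaussian probabilistically certified approximate removal, or $(\phi,\ve)$-GPAR, for $m$ removals if, with probability at least $1-\phi$ over $\cD$,
\[
\min\{T(\cP_{\rm re},\cP_{\rm un})(\alpha),\,T(\cP_{\rm un},\cP_{\rm re})(\alpha)\}\ge f_{G,\ve}(\alpha)
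\quad\text{for all }|\cM|\le m,\ \alpha\in[0,1].
\]
\end{definition}

\subsection{Generalization error divergence}

\begin{definition}[GED]
For a fresh observation $(x_0,y_0)$, the generalization error divergence is
\[
\GED(\tbm,\hbm)=\EE\Big[\big|\ell(y_0,x_0^\top\tbm)-\ell(y_0,x_0^\top\hbm)\big|\ \Big|\ \cD\Big].
\]
The expectation is over the fresh observation and the noise of the algorithm.
\end{definition}

\section{Newton-based machine unlearning: theoretical guarantees}

\subsection{The mechanism}

The algorithm, due to \citet{sekhari}, has an approximation step and a randomization step:
\begin{equation}\label{eq:alg}
\nbm=\hb-\big[\nabla^2\Lm(\hb)\big]^{-1}\nabla\Lm(\hb),
\qquad \tbm=\nbm+b,
\end{equation}
where $b\sim N(0,\sigma^2I_p)$ is independent of everything else.

\subsection{Assumptions on the loss functions and the data}

\textbf{Loss functions:} We keep the assumptions and labels of \citet{pandey}. Dots on $\ell(y,z)$ denote derivatives in $z$.

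(A1) \textbf{Separability:} $r(\beta)=\sum_{k=1}^p r_k(\beta_k)$.

(A2) \textbf{Smoothness:} $\ell$ and $r$ are nonnegative and three times differentiable.

(A3) \textbf{Convexity:} $\ell(y,\cdot)$ is convex, and $r$ is $\nu$-strongly convex with $\nu=\Theta(1)$.

(A4) \textbf{Polynomial growth:} For some $C,s>0$, each of $\ell$, $|\dot\ell|$, $|\dddot\ell|$ is at most $C(1+|y|^s+|z|^s)$. The Hessian $\nabla^2r$ is $O(\polylog(n))$-Lipschitz in Frobenius norm.

\textbf{Data:} Only the following two properties of the data distribution are used.

(B1) \textbf{Sub-Gaussian features:} $\EE e^{v^\top x_i}\le e^{v^\top\Sigma v/2}$ for all $v\in\R^p$, where $\lambda_{\max}(\Sigma)\le C_X/p$.

(B2) \textbf{Responses:} $\EE|y_i|^{2s}\le C_{y,s}$ and $\PP(|y_i|>C_y(n))\le q_n$, where $C_y(n)=O(\polylog(n))$ and $q_n=o(1/n)$.

\textbf{Centering of the regularizer:} The original proof tacitly takes $r$ to be minimized at the origin. We need only the weaker condition
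\begin{equation}\label{eq:center}
r(0)-\min r=O(n\,\polylog(n)).
\end{equation}
Appendix~\ref{sec:comparison} shows that some such convention is necessary.

\textbf{Notation:} We write $a\lesssim a'$ if $a\le c(\log n)^c a'$, where $c$ depends only on the constants in the assumptions. In particular, $c$ does not depend on $n$, $m$, $\cM$, $\ve$ or the realized data.

\subsection{Theoretical guarantees: user privacy and model accuracy}

\begin{theorem}[Certifiability]\label{thm:cert}
Under the assumptions above, there is a deterministic $K(n)$, with $1\le K(n)\lesssim1$, such that the following holds for all $m\in[n]$ and $\ve>0$. The algorithm \eqref{eq:alg} with $\sigma=\rho/\ve$ satisfies $(\phi_n,\ve)$-GPAR for $m$ removals, where
\[
\rho=K(n)\sqrt{\frac{m^3}{n}},\qquad \phi_n=nq_n+2n^{-3}+e^{-p}\to0.
\]
\end{theorem}

\begin{theorem}[Accuracy]\label{thm:ged}
In the setting of Theorem~\ref{thm:cert}, with probability at least $1-\phi_n$,
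\[
\max_{|\cM|\le m}\GED(\tbm,\hbm)\lesssim(1+\sigma^s)\Big(\frac1\ve+\frac1{\sqrt p}\Big)\sqrt{\frac{m^3}{n}}.
\]
For fixed $\ve$, the bound tends to zero when $m=o(n^{1/3}/\polylog(n))$.
\end{theorem}

\textbf{Recovering the results of \citet{pandey}:} Theorem~\ref{thm:cert} is their Theorem 2 with $C_1(n)=K(n)$ and $C_2(n)=2\lambda\nu$; they write $r$ for our $\rho$. Their Theorem 3 has the factor $\sqrt{m+2}$ where we have $1+\sigma^s$, and its proof assumes $\sigma=o(1/(\sqrt m\,\polylog(n)))$. Theorem~\ref{thm:ged} gives their bound, without the factor $\sqrt{m+2}$, throughout the larger range $\sigma\lesssim1$. This range includes every case in which their bound tends to zero. For unrestricted $\sigma$ their bound is false (Appendix~\ref{sec:comparison}). In both theorems our failure probability is smaller than theirs.

\section{Conclusion}

One noisy Newton step succeeds in the proportional regime because the effect of a single deletion is spread thinly over the coordinates and the other observations. The effects of several deletions then add up, with a small error, in both the exact problem and its linearization. The guarantees for all removal sets thus reduce to a statement about the $n$ leave-one-out fits.

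\appendix

\section{Comparison with the statements of Pandey et al.}\label{sec:comparison}

Two conditions are used in the original accuracy proof but are not written in its statement. One is the restriction on $\sigma$ quoted above. The other is the centering of $r$, which underlies the bound on $\|\hb\|$ in their event $E_5$. The following example shows that neither can simply be dropped. It is not needed for the proofs.

\textbf{The ridge example:} Take $\ell(y,z)=(y-z)^2$ and $r(\beta)=\|\beta-\beta^\circ\|^2$, with independent $x_i\sim N(0,I_p/p)$ and $y_i\sim N(0,1)$. Then (A1)--(A4) and (B1)--(B2) hold with constants independent of $\beta^\circ$. The Newton step is exact, so the difference of the test losses is
\[
(x_0^\top b)^2+2(x_0^\top b)(x_0^\top\hbm-y_0).
\]
Since $b$ and $-b$ have the same law,
\begin{equation}\label{eq:lower}
\GED\ge\max\Big\{\sigma^2,\ 2\,\EE\big[\,|x_0^\top b|\,|x_0^\top\hbm-y_0|\ \big|\ \cD\big]\Big\}.
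\end{equation}

\textbf{Remark 1 (the size of the noise):} Let $\beta^\circ=0$, $\ve=1$ and $m=\lceil n^{2/3}\rceil$. Then $\sigma\ge n^{1/2}$, so $\GED\ge\sigma n^{1/2}$. The original bound, read without its restriction, would give $\GED\lesssim\sigma n^{1/3}$.

\textbf{Remark 2 (centering):} Fix the data and $\sigma>0$, and let $\|\beta^\circ\|\to\infty$. The estimator $\hbm$ is an invertible affine function of $\beta^\circ$, so $\|\hbm\|\to\infty$. The second term in \eqref{eq:lower} then diverges, while the claimed upper bound does not change.

\section{Proofs}\label{sec:proofs}

We write $\tO(t)$ for a vector of Euclidean norm $\lesssim t$.

\subsection{Preliminaries}

\textbf{Strong convexity:} Every $\Lm$ is $\mu$-strongly convex with $\mu=\lambda\nu$. Hence
\begin{equation}\label{eq:sc}
\mu\|\beta-\beta'\|\le\|\nabla\Lm(\beta)-\nabla\Lm(\beta')\|,
\qquad \big\|[\nabla^2\Lm(\beta)]^{-1}\big\|\le1/\mu.
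\end{equation}

\textbf{The good event:} Let $H_i=\nabla^2\Li(\hbi)$, let $e_1,\dots,e_p$ be the standard basis, and put
\[
V_i=\{\hbi\}\cup\{H_i^{-1}x_j:j\ne i\}\cup\{H_i^{-1}e_k:k\in[p]\}.
\]
This set has at most $n+p$ elements, and it is independent of $x_i$. The next lemma is our only use of the randomness of the training data.

\begin{lemma}\label{lem:event}
There is an event $\cE$ with $\PP(\cE)\ge1-\phi_n$ on which
\begin{equation}\label{eq:event}
\max_i|y_i|\lesssim1,\qquad \|X\|\lesssim1,\qquad
|x_i^\top v|\lesssim\frac{\|v\|}{\sqrt n}\quad\text{for all }i\in[n],\ v\in V_i.
\end{equation}
\end{lemma}

\begin{proof}
By (B2), $\max_i|y_i|\le C_y(n)$ except with probability $nq_n$.

For fixed unit vectors $u\in\R^n$ and $v\in\R^p$, independence of the rows, (B1) and the Chernoff bound give
\begin{equation}\label{eq:tail}
\PP(u^\top Xv>t)\le e^{-pt^2/(2C_X)}\qquad(t>0).
\end{equation}
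The two unit spheres have $1/4$-nets of sizes at most $9^n$ and $9^p$, and $\|X\|$ is at most twice the maximum of $u^\top Xv$ over these nets \citep[Sections 4.2 and 4.4]{vershynin}. Take $t^2=8C_X(n+p)/p$. Then $\|X\|\le2t$ except with probability $(9e^{-4})^{n+p}\le e^{-p}$.

Finally, condition on all observations but the $i$th. For each $v\in V_i$, the same Chernoff bound gives $\PP(|x_i^\top v|>t\|v\|)\le2e^{-pt^2/(2C_X)}$. Take $t^2=2C_Xp^{-1}\log(n^4(n+p))$ and sum over the at most $n(n+p)$ pairs $(i,v)$. The total is at most $2n^{-3}$.
\end{proof}

\textbf{Immediate consequences:} From now on we fix a dataset in $\cE$. The bound on $\|X\|$ gives, for any $S\subset[n]$ and scalars $a_j$,
\begin{equation}\label{eq:rows}
\Big\|\sum_{j\in S}a_jx_j\Big\|\lesssim\Big(\sum_{j\in S}a_j^2\Big)^{1/2},
\qquad\text{and in particular }\|x_j\|\lesssim1.
\end{equation}
By (A4),
\begin{equation}\label{eq:der}
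|\dot\ell(y_j,z)|+|\ddot\ell(y_j,z)|+|\dddot\ell(y_j,z)|\lesssim1\qquad\text{when }|z|\lesssim1.
\end{equation}
For the middle term we used $\ddot\ell(y,z)=\dot\ell(y,z+1)-\dot\ell(y,z)-\frac12\dddot\ell(y,\xi)$, which holds for some $\xi\in(z,z+1)$. Lastly, strong convexity, $\ell\ge0$ and \eqref{eq:center} give, for every $\cM$,
\begin{equation}\label{eq:size}
\frac\mu2\|\hbm\|^2\le\Lm(0)-\Lm(\hbm)\le\lambda\big(r(0)-\min r\big)+\sum_{j=1}^n\ell(y_j,0)\lesssim n.
\end{equation}

\textbf{The Taylor inequality:} We measure a displacement $d\in\R^p$ by its largest effect on a coordinate or on a retained fitted value:
\[
|d|_{\cM}=\max\Big\{\|d\|_\infty,\ \max_{j\notin\cM}|x_j^\top d|\Big\},\qquad |d|_i=|d|_{\{i\}}.
\]
This is a norm. It satisfies $|d|_{\cM}\lesssim\|d\|$, and $|d|_{\cM}\le|d|_i$ whenever $i\in\cM$.

\begin{lemma}\label{lem:taylor}
If $\|X\beta\|_\infty\lesssim1$ and $|d|_{\cM}\lesssim1$, then
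\[
\nabla\Lm(\beta+d)=\nabla\Lm(\beta)+\nabla^2\Lm(\beta)\,d+\tO\big(|d|_{\cM}\|d\|\big).
\]
\end{lemma}

\begin{proof}
By (A1), the remainder is $\sum_{j\notin\cM}a_jx_j+\lambda\sum_kc_ke_k$, where $a_j$ and $c_k$ are the first-order Taylor remainders of the scalar functions $\dot\ell(y_j,\cdot)$ and $r_k'$. By \eqref{eq:der} and the Lipschitz bound on $r_k''$ in (A4),
\[
|a_j|\lesssim(x_j^\top d)^2\le|d|_{\cM}\,|x_j^\top d|,
\qquad |c_k|\lesssim d_k^2\le|d|_{\cM}\,|d_k|.
\]
By \eqref{eq:rows}, the remainder has norm $\lesssim|d|_{\cM}(\|Xd\|+\|d\|)\lesssim|d|_{\cM}\|d\|$.
\end{proof}

The constant in the conclusion depends on those in the hypotheses. We invoke the lemma in three places and never iterate it, so all constants remain uniform in $i$ and $\cM$.

\subsection{Removing one data point}

Put $\Delta_i=\hbi-\hb$ and $g_i=\dot\ell(y_i,x_i^\top\hb)$. Since $\nabla L(\hb)=0$,
\begin{equation}\label{eq:grad}
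\nabla\Lm(\hb)=-\sum_{i\in\cM}g_ix_i.
\end{equation}

\begin{lemma}\label{lem:one}
On $\cE$ we have $\|X\hb\|_\infty\lesssim1$ and, for every $i\in[n]$,
\[
|g_i|\lesssim1,\qquad\|\Delta_i\|\lesssim1,\qquad|\Delta_i|_i\lesssim n^{-1/2}.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1 (length).} By \eqref{eq:event} and \eqref{eq:size}, $|x_i^\top\hbi|\lesssim1$. Hence
\[
\nabla L(\hbi)=\dot\ell(y_i,x_i^\top\hbi)\,x_i=\tO(1),
\]
and \eqref{eq:sc} gives $\|\Delta_i\|\lesssim1$. It follows that $|x_i^\top\hb|\le|x_i^\top\hbi|+\|x_i\|\|\Delta_i\|\lesssim1$ for every $i$. Thus $\|X\hb\|_\infty\lesssim1$ and $|g_i|\lesssim1$. Also $\|X\hbi\|_\infty\le\|X\hb\|_\infty+\|X\Delta_i\|\lesssim1$.

\textbf{Step 2 (spread).} Let $u=g_iH_i^{-1}x_i$, so that $\|u\|\lesssim1$. Let $a$ be a basis vector $e_k$ or a feature $x_j$ with $j\ne i$. Since $H_i$ is symmetric and $H_i^{-1}a\in V_i$, \eqref{eq:event} gives
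\[
|a^\top u|=|g_i|\,|x_i^\top H_i^{-1}a|\lesssim n^{-1/2}.
\]
That is, $|u|_i\lesssim n^{-1/2}$. Apply Lemma~\ref{lem:taylor} to $\Li$ at its minimizer, and then use \eqref{eq:grad}:
\[
\nabla\Li(\hbi-u)=-g_ix_i+\tO(n^{-1/2})=\nabla\Li(\hb)+\tO(n^{-1/2}).
\]
By \eqref{eq:sc}, $\|\Delta_i-u\|\lesssim n^{-1/2}$. Therefore $|\Delta_i|_i\lesssim|u|_i+\|\Delta_i-u\|\lesssim n^{-1/2}$.
\end{proof}

\subsection{Removing multiple data points}

\begin{lemma}\label{lem:many}
On $\cE$, for every $\cM\subset[n]$, with $m=|\cM|$ and $\delta=\sqrt{m^3/n}$,
\[
\|\nbm-\hbm\|\lesssim\min\{\sqrt m,\ \delta\}.
\]
\end{lemma}

\begin{proof}
Write $v=\nabla\Lm(\hb)$ and $G=\nabla^2\Lm(\hb)$, so that $\nbm=\hb-G^{-1}v$.

\textbf{Step 1 (large sets).} By \eqref{eq:grad} and \eqref{eq:rows}, $\|v\|\lesssim\sqrt m$. By \eqref{eq:sc}, both $\nbm$ and $\hbm$ lie within $\|v\|/\mu$ of $\hb$. This proves the bound $\sqrt m$. It also settles the case $m\ge\sqrt n$, where $\sqrt m\le\delta$.

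Assume now that $m<\sqrt n$, so that $\delta\le\sqrt m$. Put $d=\sum_{i\in\cM}\Delta_i$. We show that $\hb+d$ is close to both estimators.

\textbf{Step 2 (the sum is close to the Newton step).} Fix $i\in\cM$. Apply Lemma~\ref{lem:taylor} to $\Li$ at $\hb$, with displacement $\Delta_i$. Since $\nabla\Li(\hb+\Delta_i)=0$, Lemma~\ref{lem:one} and \eqref{eq:grad} give
\[
\nabla^2\Li(\hb)\,\Delta_i=g_ix_i+\tO(n^{-1/2}).
\]
Removing the other points of $\cM$ from the Hessian subtracts from the left side the vector
\[
\big(\nabla^2\Li(\hb)-G\big)\Delta_i=\sum_{j\in\cM\setminus\{i\}}\ddot\ell(y_j,x_j^\top\hb)\,(x_j^\top\Delta_i)\,x_j.
\]
Each coefficient has size $\lesssim|\Delta_i|_i\lesssim n^{-1/2}$, so this vector is $\tO(\sqrt{m/n})$ by \eqref{eq:rows}. Hence $G\Delta_i=g_ix_i+\tO(\sqrt{m/n})$. Summing over $i\in\cM$ yields
\begin{equation}\label{eq:linear}
\|v+Gd\|\lesssim\delta,
\qquad\text{and so}\qquad
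\|\hb+d-\nbm\|=\|G^{-1}(v+Gd)\|\lesssim\delta.
\end{equation}

\textbf{Step 3 (the sum is close to retraining).} By \eqref{eq:linear} and Lemma~\ref{lem:one},
\[
\|d\|\lesssim\|v\|+\delta\lesssim\sqrt m,
\qquad
|d|_{\cM}\le\sum_{i\in\cM}|\Delta_i|_i\lesssim\frac m{\sqrt n}\le1.
\]
Lemma~\ref{lem:taylor} therefore applies to $\Lm$ at $\hb$ with displacement $d$, and gives
\[
\|\nabla\Lm(\hb+d)\|\lesssim\|v+Gd\|+\frac m{\sqrt n}\sqrt m\lesssim\delta.
\]
By \eqref{eq:sc}, $\|\hb+d-\hbm\|\lesssim\delta$. Together with \eqref{eq:linear}, this proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cert}}

Let $K(n)\ge1$ be the factor implicit in Lemma~\ref{lem:many}. On $\cE$, the error $h=\nbm-\hbm$ satisfies $\|h\|\le\rho$ for every $|\cM|\le m$.

A Newton step from a minimizer does not move. Hence, given $\cD$,
\[
\cP_{\rm re}=N(\hbm,\sigma^2I_p),\qquad\cP_{\rm un}=N(\hbm+h,\sigma^2I_p).
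\]
Their likelihood ratio depends only on the projection onto $h$. By the Neyman--Pearson lemma, both trade-off functions equal $f_{G,\|h\|/\sigma}$, as in \citet{dong}. The curve $f_{G,a}$ decreases in $a$, and $\|h\|/\sigma\le\rho/\sigma=\ve$. Since $\PP(\cE)\ge1-\phi_n$, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:ged}}

Fix a dataset in $\cE$ and a set $\cM$ with $|\cM|\le m$, and keep the notation $h$. Expectations are over $(x_0,y_0)$ and $b$. By the mean value theorem and (A4),
\[
\big|\ell(y_0,x_0^\top\tbm)-\ell(y_0,x_0^\top\hbm)\big|\lesssim W\,|x_0^\top(h+b)|,
\]
where
\[
W=1+|y_0|^s+|x_0^\top\hbm|^s+|x_0^\top h|^s+|x_0^\top b|^s.
\]
Let $q\in\{2,2s\}$. Integrating the sub-Gaussian tail gives $\EE|x_0^\top v|^q\lesssim(\|v\|/\sqrt p)^q$ for every fixed $v$. Conditioning on $b$ and using $\EE\|b\|^q\lesssim(\sigma\sqrt p)^q$, we also get $\EE|x_0^\top b|^q\lesssim\sigma^q$.

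By \eqref{eq:size} and Lemma~\ref{lem:many}, $\|\hbm\|+\|h\|\lesssim\sqrt n\lesssim\sqrt p$. With (B2), this shows that $\EE W^2\lesssim1+\sigma^{2s}$. The Cauchy--Schwarz inequality now gives
\[
\GED(\tbm,\hbm)\lesssim(1+\sigma^s)\Big(\sigma+\frac{\|h\|}{\sqrt p}\Big)
\le(1+\sigma^s)\Big(\frac1\ve+\frac1{\sqrt p}\Big)\rho.
\]
Since $\rho\lesssim\sqrt{m^3/n}$, this is the stated bound. \qed

\end{document}
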